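# A Short Proof of Superlinear Convergence for the Lin–Moré Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the convergence theorem of Lin and Moré for a trust region Newton method applied to a twice continuously differentiable function on a polyhedron. If each step keeps the constraints that are active at the Cauchy point, and a limit point satisfies the second-order sufficiency condition, then the whole sequence converges. The rate is superlinear when the Newton equations on the final face of each step are solved with relative residuals that tend to zero. Strict complementarity and linear independence are not needed, and the standard second-order condition replaces the strong condition of the original theorem.

## 1 Introduction

We consider the trust region Newton method of Lin and Moré [13] for the problem

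$$\min\{f(x): x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ i\in\mathcal I\}.\tag{1.1}$$

Throughout, $\mathcal I$ is finite, $f$ is twice continuously differentiable on $\Omega$, and the norm is Euclidean. A two-sided constraint is written as two inequalities, so (1.1) includes bounds and equations.

The main result of [13], contained in Theorems 5.1, 5.3, and 5.4 of that paper, concerns a limit point $x^*$ that satisfies the strong second-order sufficiency condition. Under conditions on the steps that we recall in Section 4, it has three conclusions: the iterates *converge* to $x^*$, the trust region is *eventually inactive*, and the rate is *superlinear*. We prove all three under the standard second-order condition.

The original proof rests on a substantial theory. It uses the Cauchy step estimate of Moré [14], the results of Burke, Moré, and Toraldo [5] on projected gradients at Cauchy points, two theorems of Burke and Moré [4] on exposed faces, and a lemma of Moré and Sorensen [15] on isolated limit points. It then shows that the iterates remain in a face, adds up the model decrease over the minor iterations, and converts a rate for the projected gradients into a rate for the iterates.

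Our proof quotes none of these results. It uses Taylor's theorem, compactness, and the basic properties of the projection onto a convex set. The simplification comes from comparing everything with the feasible step $x^*-x_k$. We show that, for $x_k$ near $x^*$, the trial step $s_k$ satisfies

$$\max\{\|x_k-x^*\|,\|s_k\|\}^2\le C\,\langle\nabla f(x_k),x_k-x^*\rangle .\tag{1.2}$$

This inequality keeps the iterates from leaving $x^*$. It also shows that the steps are accepted, because the Cauchy step gains a fixed fraction of the linear decrease along the part of $x^*-x_k$ that lies in the trust region. The rate then follows from one inner product.

We know of no proof of the theorem in this generality other than that of [13]. Burke, Moré, and Toraldo [5] treat nondegenerate solutions, and Lescrenier [12] treats degenerate solutions under bound constraints. Hager and Zhang [10] study a different method for (1.1), assuming linear independence and the strong second-order condition in the degenerate case. Baraldi and Kouri [1] prove superlinear convergence for a proximal trust region method. Fast convergence without the strong second-order condition is known for other Newton methods; see Dunn [9], Bonnans [3], and Lee and Wright [11]. These last four papers work with exact or approximate solutions of the whole constrained subproblem, whereas the method of [13] controls the residual on only one face.

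Section 2 describes the method, estimates the decrease of the model, and shows that limit points are stationary. Section 3 proves the one identification property that we need. Section 4 states the conditions on the step, and Section 5 proves (1.2) and the main theorem.

## 2 The Trust Region Iteration

Let $P$ be the projection onto $\Omega$, and let

$$N(x)=\{u:\langle u,y-x\rangle\le0\ \text{ for all } y\in\Omega\}$$

be the normal cone at $x\in\Omega$. Recall that $P$ is nonexpansive, and that $x=P[y]$ if and only if $y-x\in N(x)$. A point $x\in\Omega$ is *stationary* if $-\nabla f(x)\in N(x)$.

Given $x_k\in\Omega$ and a radius $\Delta_k>0$, put $g_k=\nabla f(x_k)$, $B_k=\nabla^2f(x_k)$, and

$$\psi_k(w)=\langle g_k,w\rangle+\tfrac12\langle w,B_kw\rangle,\qquad s_k(\alpha)=P[x_k-\alpha g_k]-x_k .$$

The method has positive parameters $\mu_0<\frac12$, $\mu_1$, $\gamma_1$, $\gamma_2$. The *Cauchy step* $s_k^C=s_k(\alpha_k)$ satisfies

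$$\psi_k(s_k^C)\le\mu_0\langle g_k,s_k^C\rangle,\qquad\|s_k^C\|\le\mu_1\Delta_k,\tag{2.1}$$

where either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\tilde\alpha_k$ for some $\tilde\alpha_k>0$ with

$$\psi_k(s_k(\tilde\alpha_k))\ge(1-\mu_0)\langle g_k,s_k(\tilde\alpha_k)\rangle\quad\text{or}\quad\|s_k(\tilde\alpha_k)\|\ge\mu_1\Delta_k.\tag{2.2}$$

If $x_k$ is stationary, then $s_k(\alpha)=0$ for all $\alpha>0$, and we may take $\alpha_k=\gamma_1$. Otherwise $s_k(\alpha)\neq0$ for all $\alpha>0$. The *Cauchy point* is $x_k^C=x_k+s_k^C$.

The trial step is any $s_k$ with $\psi_k(s_k)<0$ and

$$\psi_k(s_k)\le\mu_0\psi_k(s_k^C),\qquad\|s_k\|\le\mu_1\Delta_k,\qquad x_k+s_k\in\Omega.\tag{2.3}$$

Let $\rho_k=(f(x_k+s_k)-f(x_k))/\psi_k(s_k)$. If $\rho_k>\eta_0$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Of the rules for the radius in [13] we need only that

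$$0<\Delta_{k+1}\le\sigma_3\Delta_k,\qquad \Delta_{k+1}\le\sigma_2\Delta_k\ \text{ if }\rho_k\le\eta_1,\qquad\Delta_{k+1}\ge\Delta_k\ \text{ if }\rho_k\ge\eta_2,\tag{2.4}$$

where $0<\sigma_2<1<\sigma_3$ and $0<\eta_0\le\eta_1<\eta_2<1$. The usual convention $\eta_0\le\eta_1$ prevents a rejected step from being repeated forever; it is used only in Theorem 2.2.

From now on $\{x_k\}$ is an infinite sequence generated by this method for problem (1.1), and $x^*$ is a limit point. Since the function values are nonincreasing, $f(x_k)\downarrow f(x^*)$. We write

$$e_k=x_k-x^*,\qquad g^*=\nabla f(x^*),\qquad U(r)=\{x\in\Omega:\|x-x^*\|\le r\},$$

and we let $L>0$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on $U(1)$.

If $x_k\to x^*$ and $s_k\to0$, Taylor's theorem gives $f(x_k+s_k)-f(x_k)=\psi_k(s_k)+o(\|s_k\|^2)$. Therefore

$$x_k\to x^*,\quad s_k\to0,\quad\liminf_{k\to\infty}\frac{-\psi_k(s_k)}{\|s_k\|^2}>0\qquad\Longrightarrow\qquad\rho_k\to1.\tag{2.5}$$

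When $\rho_k\to1$, the iterations are eventually successful and $\Delta_k$ is eventually nondecreasing.

Our first result compares $s_k$ with a step toward a feasible point $z$.

**Lemma 2.1** *For each $\theta>0$ there is a $c>0$ with the following properties. If $x_k\in U(1)$, then*

$$\alpha_k\ge c\min\{1,\Delta_k\}.\tag{2.6}$$

*If, in addition, $z\in\Omega$ and $\langle g_k,x_k-z\rangle\ge\theta\|x_k-z\|^2>0$, then*

$$-\psi_k(s_k)\ge c\,\langle g_k,x_k-z\rangle\min\Big\{1,\frac{\mu_1\Delta_k}{\|x_k-z\|}\Big\}.\tag{2.7}$$

**Proof.** Drop the index $k$, and write $D(w)=-\langle g,w\rangle$. By (2.1) and (2.3) we have $-\psi(s)\ge\mu_0^2D(s^C)$, so for (2.7) it suffices to bound $D(s^C)$.

By the definition of $P$, the step $s(\alpha)$ maximizes $D(w)-\|w\|^2/(2\alpha)$ over $w\in\Omega-x$. Comparing it with $tw$, where $t=\min\{1,\alpha/\beta\}$ and $\beta>0$, we find that

$$w\in\Omega-x,\quad D(w)\ge\|w\|^2/\beta\qquad\Longrightarrow\qquad D(s(\alpha))\ge\tfrac12\min\{1,\alpha/\beta\}\,D(w).\tag{2.8}$$

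Testing the inclusion $-\alpha g-s(\alpha)\in N(x+s(\alpha))$ at the point $x$ gives

$$D(s(\alpha))\ge\|s(\alpha)\|^2/\alpha,\qquad\text{and hence}\qquad\|s(\alpha)\|\le L\alpha.\tag{2.9}$$

Now let $\alpha=\alpha_k$ and $\bar\alpha=\min\{\gamma_1,2\gamma_2\mu_0/L\}$. If $\alpha\ge\bar\alpha$, then (2.6) is clear, and (2.7) follows from (2.8) with $w=z-x$ and $\beta=1/\theta$.

Suppose that $\alpha<\bar\alpha$. Then $\alpha\ge\gamma_2\tilde\alpha$ and $\tilde s=s(\tilde\alpha)\ne0$. The first alternative in (2.2) would give

$$\tfrac12L\|\tilde s\|^2\ge\mu_0D(\tilde s)\ge\mu_0\|\tilde s\|^2/\tilde\alpha,$$

and thus $\alpha\ge\bar\alpha$. Hence $\|\tilde s\|\ge\mu_1\Delta$, and (2.9) yields $\alpha\ge\gamma_2\mu_1\Delta/L$. This proves (2.6).

Let $\tau$ be the minimum in (2.7). The feasible step $\tau(z-x)$ is no longer than $\tilde s$, so the maximizing property of $\tilde s$ gives $D(\tilde s)\ge\tau D(z-x)$. Finally, (2.8) with $w=\tilde s$ and $\beta=\tilde\alpha$ gives $D(s^C)\ge\frac12\min\{1,\gamma_2\}D(\tilde s)$. ■

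Conn, Gould, Sartenaer, and Toint [6] also measure the Cauchy decrease against the linearized problem. Testing a projected gradient step against the segment toward a solution is a familiar device in convex optimization, as in Nesterov [16]. Sirotenko [17] relates the model decrease to the optimality gap for unconstrained convex trust region methods.

We use (2.7) twice. The first use is in a standard trust region argument (see [7] for background), which we include so that stationarity need not be assumed or quoted from [5].

**Theorem 2.2** *Every limit point $x^*$ of $\{x_k\}$ is stationary.*

**Proof.** Suppose that $\langle g^*,x^*-z\rangle>0$ for some $z\in\Omega$. Choose $r\in(0,1]$ so that $\langle\nabla f(x),x-z\rangle$ has a positive lower bound on $U(r)$. Since $\|x-z\|$ is bounded there, Lemma 2.1 provides $c_1>0$ with

$$-\psi_k(s_k)\ge c_1\min\{1,\Delta_k\},\qquad x_k\in U(r).\tag{2.10}$$

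Let $\mathcal K$ be the set of successful iterations with $x_k\in U(r)$. The total decrease in $f$ is finite, so (2.10) shows that $\sum_{k\in\mathcal K}\Delta_k<\infty$. Choose $j$ with

$$\|e_j\|+\mu_1\sum_{k\in\mathcal K,\ k\ge j}\Delta_k\le r.$$

By induction, $x_k\in U(r)$ for all $k\ge j$. Hence $\sum\|x_{k+1}-x_k\|<\infty$, and $x_k\to x^*$.

For $k\ge j$, every iteration outside $\mathcal K$ is unsuccessful, so (2.4) gives $\Delta_{k+1}\le\sigma_2\Delta_k+o(1)$. Thus $\Delta_k\to0$ and $s_k\to0$. By (2.10), $-\psi_k(s_k)\ge c_1\|s_k\|/\mu_1$ for large $k$. Now (2.5) shows that $\Delta_k$ is eventually nondecreasing, a contradiction. ■

## 3 The Exposed Face

Let $\mathcal A(x)=\{i:\langle a_i,x\rangle=b_i\}$ be the active set at $x\in\Omega$. The directions $w$ such that $x+tw\in\Omega$ for small $t>0$ form the closed cone

$$T(x)=\{w:\langle a_i,w\rangle\le0,\ i\in\mathcal A(x)\},$$

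and $N(x)$ is the polar of $T(x)$. Consequently $\Omega$ has finitely many normal cones, and $\mathcal A(x)\subset\mathcal A(z)$ implies $N(x)\subset N(z)$.

Since $x^*$ is stationary, it minimizes $\langle g^*,\cdot\rangle$ on $\Omega$. The set of all minimizers is the face *exposed* by $-g^*$:

$$E=\{z\in\Omega:\langle g^*,z-x^*\rangle=0\}=\{z\in\Omega:-g^*\in N(z)\}.$$

**Lemma 3.1** *For each $\epsilon>0$ there is a $\delta>0$ such that, if $x_k\in U(\delta)$ and $\Delta_k\ge\epsilon$, then $E$ contains every $z\in\Omega$ with $\mathcal A(x_k^C)\subset\mathcal A(z)$.*

**Proof.** The normal cones are closed and finite in number. Hence there is an $\omega>0$ such that any normal cone within distance $\omega$ of $-g^*$ contains $-g^*$.

Let $x_k\in U(1)$. The vector $u=-g_k-s_k^C/\alpha_k$ lies in $N(x_k^C)\subset N(z)$. Since $x^*=P[x^*-\alpha_kg^*]$ and $P$ is nonexpansive,

$$\|s_k^C\|\le\|x_k^C-x^*\|+\|e_k\|\le(2+\alpha_kL)\|e_k\|.$$

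Therefore $\|u+g^*\|\le2(L+1/\alpha_k)\|e_k\|$. By (2.6), this is less than $\omega$ if $\Delta_k\ge\epsilon$ and $\|e_k\|$ is small enough. Then $-g^*\in N(z)$. ■

The use of polyhedral finiteness to identify $E$ is due to Burke and Moré [4]. We need it for only one iteration at a time, so no argument that the iterates remain in $E$ is required at this stage.

## 4 Subspace Steps

For convergence of the whole sequence we assume that the step keeps the constraints active at the Cauchy point:

$$\mathcal A(x_k^C)\subset\mathcal A(x_k+s_k).\tag{4.1}$$

For the rate we assume that $s_k$ is an inexact Newton step on some face. This means that there is a $z_k\in\Omega$ with

$$\mathcal A(x_k^C)\subset\mathcal A(z_k)\subset\mathcal A(x_k+s_k),\qquad\|\Pi_k(g_k+B_ks_k)\|\le\xi_k\|\Pi_kg_k\|,\tag{4.2}$$

where $\xi_k\ge0$ and $\Pi_k$ is the orthogonal projection onto

$$V_k=\{w:\langle a_i,w\rangle=0,\ i\in\mathcal A(z_k)\}.$$

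These conditions cover the steps of Lin and Moré. Condition (4.1) is their assumption (3.6), and it follows from their requirements on the minor iterates $x_{k,1}=x_k^C,\dots,x_{k,m+1}=x_k+s_k$. In their rate theorem the minor iterates have nested active sets and satisfy their residual test (5.8). This gives (4.2) with $z_k=x_{k,m}$. Because we split two-sided constraints, our inclusions distinguish lower from upper bounds, as theirs do.

The other minor iterates play no role below. In particular, we need neither a bound on their number nor a sufficient decrease condition for each projected search.

## 5 Convergence Analysis

The *second-order sufficiency condition* at $x^*$ is

$$\langle v,\nabla^2f(x^*)v\rangle>0\qquad\text{whenever } x^*+v\in E,\ v\ne0.\tag{5.1}$$

The strong condition of [13] requires positive definiteness on the span of $E-x^*$, and so implies (5.1). The converse fails, for example, at the origin for $f(x)=x_1^2+4x_1x_2+x_2^2$ on the nonnegative quadrant.

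We first put (5.1) in a uniform form by the usual compactness argument. Growth conditions of this kind on the quadratic model were used by Dunn [9].

**Lemma 5.1** *If (5.1) holds, then there are $\kappa>0$ and $r\in(0,1]$ such that*

$$\langle g^*,v\rangle+\langle v,\nabla^2f(x)v\rangle\ge\kappa\|v\|^2,\qquad x\in U(r),\quad x^*+v\in U(r)\cup E.\tag{5.2}$$

**Proof.** Otherwise (5.2) fails with $\kappa=r=1/j$ for every $j$, say at $x=y_j$ and $v=t_ju_j$, where $t_j>0$ and $\|u_j\|=1$. Thus

$$\langle g^*,u_j\rangle/t_j+\langle u_j,\nabla^2f(y_j)u_j\rangle<1/j.$$

Let $u\in T(x^*)$ be a limit point of $\{u_j\}$. The first term is nonnegative by stationarity, so $\langle u,\nabla^2f(x^*)u\rangle\le0$. The first term is also at most $L+1$, and for each $j$ either $t_j\le1/j$ or $\langle g^*,u_j\rangle=0$. Hence $\langle g^*,u\rangle=0$. Then $x^*+tu\in E$ for small $t>0$, contrary to (5.1). ■

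Since $\langle g^*,v\rangle\ge0$, the same $x$ and $v$ satisfy

$$\langle g^*,v\rangle+\tfrac12\langle v,\nabla^2f(x)v\rangle\ge\tfrac12\kappa\|v\|^2.\tag{5.3}$$

For $x_k\in U(r)$, the mean value theorem and Taylor's theorem on the segment $[x^*,x_k]$ turn (5.2) and (5.3) into

$$\langle g_k,e_k\rangle\ge\kappa\|e_k\|^2,\qquad f(x_k)-f(x^*)\ge\tfrac12\kappa\|e_k\|^2.\tag{5.4}$$

We also use the remainder

$$R_k=g_k-g^*-B_ke_k=\int_0^1\big[\nabla^2f(x^*+te_k)-B_k\big]e_k\,dt.\tag{5.5}$$

It satisfies $\|R_k\|\le2L\|e_k\|$ for $x_k\in U(1)$, and $\|R_k\|=o(\|e_k\|)$ as $e_k\to0$. We can now prove (1.2).

**Lemma 5.2** *If (4.1) and (5.1) hold, then there are $C>0$ and $\delta\in(0,r]$ such that*

$$\max\{\|e_k\|,\|s_k\|\}^2\le C\langle g_k,e_k\rangle,\qquad x_k\in U(\delta).\tag{5.6}$$

**Proof.** Take $\delta\le r/2$ from Lemma 3.1 with $\epsilon=r/(2\mu_1)$, and let $x_k\in U(\delta)$. If $\Delta_k<\epsilon$, then $x_k+s_k\in U(r)$. If $\Delta_k\ge\epsilon$, then $x_k+s_k\in E$ by (4.1). In either case (5.3) applies to $x=x_k$ and $v=e_k+s_k$. Expanding $\psi_k(s_k)=\psi_k(v-e_k)$, we obtain

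$$\begin{aligned}0>\psi_k(s_k)&=\langle g^*,v\rangle+\tfrac12\langle v,B_kv\rangle+\langle R_k,v\rangle+\tfrac12\langle e_k,B_ke_k\rangle-\langle g_k,e_k\rangle\\&\ge\tfrac12\kappa\|v\|^2-2L\|e_k\|\|v\|-\tfrac12L\|e_k\|^2-\langle g_k,e_k\rangle\\&\ge\tfrac14\kappa\|v\|^2-\big(4L^2/\kappa+\tfrac12L\big)\|e_k\|^2-\langle g_k,e_k\rangle.\end{aligned}$$

Together with (5.4), this bounds both $\|e_k\|^2$ and $\|v\|^2$ by a constant multiple of $\langle g_k,e_k\rangle$. The result follows because $s_k=v-e_k$. ■

The next two theorems constitute the main result.

**Theorem 5.3** *Apply the method of Section 2 to problem (1.1), with steps that satisfy (4.1). If a limit point $x^*$ satisfies (5.1), then $x_k\to x^*$ and $\Delta_k$ is bounded away from zero. Moreover, for all large $k$, iteration $k$ is successful and $x_k\in E$.*

**Proof.** By (5.6), $\|s_k\|^2\le CL\|e_k\|$ for $x_k\in U(\delta)$. We may therefore reduce $\delta$ so that $x_k\in U(\delta)$ implies $x_{k+1}\in U(r)$. Choose $j$ with $x_j\in U(\delta)$ and $f(x_j)-f(x^*)\le\frac12\kappa\delta^2$. If $k\ge j$ and $x_k\in U(\delta)$, then (5.4) gives

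$$\tfrac12\kappa\|e_{k+1}\|^2\le f(x_{k+1})-f(x^*)\le\tfrac12\kappa\delta^2,$$

so $x_{k+1}\in U(\delta)$. By induction these inequalities hold for all $k\ge j$. Since $f(x_k)\to f(x^*)$, we have $e_k\to0$, and hence $s_k\to0$.

For $k\ge j$ we have $e_k\ne0$, by (5.6) and $s_k\ne0$. In view of (5.4), Lemma 2.1 applies with $z=x^*$ and $\theta=\kappa$. Using $\|s_k\|\le\mu_1\Delta_k$ and then (5.6), we obtain

$$-\psi_k(s_k)\ge c\,\langle g_k,e_k\rangle\,\frac{\|s_k\|}{\max\{\|e_k\|,\|s_k\|\}}\ge\frac cC\,\|s_k\|^2 .$$

By (2.5), the iterations are eventually successful and $\Delta_k$ is bounded away from zero. Lemma 3.1 and (4.1) now give $x_{k+1}=x_k+s_k\in E$ for large $k$. ■

Theorem 5.3 contains Theorems 5.1 and 5.3 of [13]. It does not need their bound on the Hessian over the level set or their upper bound on $\alpha_k$. The induction in the first paragraph is the classical capture argument for descent methods; see Bertsekas [2, Section 1.2].

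**Theorem 5.4** *Under the assumptions of Theorem 5.3, suppose that for some $\mu_*>0$ condition (4.2) holds whenever $\|s_k\|\le\mu_*\Delta_k$. Let $\xi^*=\limsup_k\xi_k$. Then*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\frac L\kappa\,\xi^*.\tag{5.7}$$

*Thus convergence is Q-linear if $\xi^*<\kappa/L$ and Q-superlinear if $\xi^*=0$. It is Q-quadratic if $\nabla^2f$ is Lipschitz at $x^*$ and $\xi_k=O(\|\Pi_kg_k\|)$.*

**Proof.** Let $k$ be large. By Theorem 5.3, $x_{k+1}=x_k+s_k$ and $\|s_k\|\le\mu_*\Delta_k$, so (4.2) holds. Lemma 3.1 shows that $z_k$ minimizes $\langle g^*,\cdot\rangle$ on $\Omega$. For $w\in V_k$, both $w$ and $-w$ lie in $T(z_k)$, and so $\langle g^*,w\rangle=0$. Hence

$$\|\Pi_kg_k\|=\|\Pi_k(g_k-g^*)\|\le L\|e_k\|.\tag{5.8}$$

Constraints that are inactive at $x^*$ are inactive nearby, so $\mathcal A(z_k)\subset\mathcal A(x_{k+1})\subset\mathcal A(x^*)$. Thus $e_{k+1}\in V_k$. Since $g^*+B_ke_{k+1}=g_k+B_ks_k-R_k$, inequality (5.2) gives

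$$\kappa\|e_{k+1}\|^2\le\langle g^*+B_ke_{k+1},e_{k+1}\rangle=\langle\Pi_k(g_k+B_ks_k)-R_k,\,e_{k+1}\rangle .$$

By (4.2) and (5.8),

$$\kappa\|e_{k+1}\|\le L\xi_k\|e_k\|+\|R_k\|.$$

This proves (5.7), because $\|R_k\|=o(\|e_k\|)$. Under the last assumptions of the theorem, (5.5) and (5.8) show that the right side is $O(\|e_k\|^2)$. ■

Theorem 5.4 contains Theorem 5.4 of [13] and the quadratic rate stated after it. The final estimate has the form familiar from the inexact Newton theory of Dembo, Eisenstat, and Steihaug [8].

The same proof recovers the constant obtained by Lin and Moré. Suppose that $\langle v,\nabla^2f(x^*)v\rangle\ge\nu_1\|v\|^2$ on the span $S$ of $E-x^*$, with $\nu_1>0$. Let $\nu_2=\|P_S\nabla^2f(x^*)P_S\|$, where $P_S$ is the orthogonal projection onto $S$. For large $k$ we have $e_k,e_{k+1}\in S$. We also have $V_k\subset S$, because $z_k+tw\in E$ for $w\in V_k$ and small $t$. We may therefore replace $\kappa$ by $\nu_1-o(1)$ and $L$ by $\nu_2+o(1)$ in the proof, and the bound in (5.7) becomes $(\nu_2/\nu_1)\xi^*$.
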